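# Agnostic Learning of Positive Latent-Variable Graphical Models of Bounded Degree and Treewidth in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms with guarantees for latent-variable graphical models usually assume that the data come from the model, and most also need rank conditions. Maximum likelihood needs neither assumption, but it is a non-convex problem. We show that its guarantee can be attained in quasi-polynomial time for a broad class of models. Let $G$ be a known graph on $n$ variables, any subset of which may be latent. Assume that its degree, treewidth and alphabet sizes are bounded by a constant, and consider all models on $G$ whose potentials lie between two positive constants. Given independent samples from an *arbitrary* distribution, our algorithm returns a distribution whose expected log-likelihood is at least that of the best such model minus $\varepsilon$. It uses $\exp(\mathrm{polylog}(n/\varepsilon))$ time and samples, and it solves only concave maximization problems and one path problem. No rank, identifiability or high-temperature condition is needed. The output need not belong to the model class, but it answers conditional queries under any evidence within the same time bound.

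## 1 Introduction

Latent variables allow a sparse graph to describe complicated dependence among observations. They also make the likelihood non-concave. In applications the graph is almost never exactly right, so one would like a learner that does as well as the best parameters for that graph, whatever produced the data.

The two standard families of methods each give part of this. The EM algorithm (Dempster, Laird, and Rubin 1977) has an objective that remains meaningful under misspecification, but it can stop at a poor local optimum. Spectral methods (Hsu, Kakade, and Zhang 2009; Parikh et al. 2012) and predictive belief propagation (Wang and Gordon 2020) avoid local optima, but their analyses have two limitations. First, the data must come from the model, and even mild misspecification can cause large errors (Kulesza, Rao, and Singh 2014). Second, they are efficient only when small groups of observed variables reveal the relevant latent state.

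In this paper we remove both limitations for positive models of bounded degree and treewidth, at quasi-polynomial cost. We start from the *core groups* of Wang and Gordon, which are observed variables that screen off one side of a separator from the other. We replace them by **core statistics**, which are learned functions of one side. We then fit the distribution from the leaves upward by density-ratio regression. At each step, either the messages of the best model can be expressed through core statistics, or the learner has gained enough likelihood to do without them.

Our main contributions are:

(1) We give a quasi-polynomial-time improper learner that matches, up to an additive $\varepsilon$ and on arbitrary data, the best latent-variable model with bounded positive potentials and bounded alphabets on a known graph of bounded degree and treewidth (Theorem 1, Sections 4 and 5). The error is for the whole sample vector, not per variable.

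(2) We show that in a positive latent tree, statistics that nearly screen off the subtrees at a given depth are nearly sufficient for the latent state far above them, with no rank condition (Appendix A.4).

(3) We turn this coarse approximation into accurate upper bounds on messages that hold at *every* configuration. These bounds make the guarantee valid under misspecification (Theorem 2, Appendices A.5 and A.6).

### 1.1 Related Work

For fully observed trees, the Chow–Liu algorithm has a guarantee of our type (Bhattacharyya et al. 2021). With latent variables, the closest results assume that the model is correct. Two-state trees can be learned in polynomial time (Cryan, Goldberg, and Goldberg 2001; Choo et al. 2022), as can trees with nonsingular transitions (Mossel and Roch 2006). Moitra, Mossel, and Sandon (2021) learn high-temperature models on unknown graphs to transportation distance $\varepsilon n$. These algorithms are faster than ours. Agnostic learning has also been studied for tree tensor networks, but from copies of a quantum state (Cedillo Vayson de Pradenne and Cotler 2026). We know of no earlier subexponential-time algorithm with the guarantee of Theorem 1, even for Ising models on a complete binary tree observed at its leaves.

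Positivity cannot simply be dropped unless noisy parities can be learned in quasi-polynomial time, since four-state hidden Markov models encode them (Mossel and Roch 2006).

Several of our tools are borrowed. The regression objective is a clipped form of variational density-ratio estimation (Nguyen, Wainwright, and Jordan 2010). One-sided polynomial bounds come from pseudorandomness and testable learning (Bazzi 2009; Gollakota, Klivans, and Kothari 2023). Lemma 3 uses barycentric spanners (Awerbuch and Kleinberg 2004), which Liu and Moitra (2025) applied to conditional distributions of low-rank sequence models. We also use heavy paths, sample compression and the Efron–Stein decomposition in standard ways.

## 2 Formulation of the Learning Problem

Fix a constant $\Lambda\ge2$. Let $G$ be a graph on $n\ge2$ discrete variables whose degree, treewidth and alphabet sizes are at most $\Lambda$. Let $\mathscr O$ be the set of observable variables. Let $\mathcal P(G)$ consist of the marginals on $\mathscr O$ of all distributions
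$$p(x)\propto\prod_{\text{cliques }I\text{ of }G}\psi_I(x_I),\qquad \Lambda^{-1}\le\psi_I\le\Lambda .$$
After moralization and a change of $\Lambda$, this includes Bayesian networks whose conditional probabilities are bounded below by a constant.

**Input:** $G$, $\mathscr O$, an accuracy $\varepsilon\in(0,1/2)$, and independent samples from an arbitrary distribution $\mathcal D$ on the observable variables.

**Output:** a distribution $Q$ on the observable variables, with a procedure for answering conditional queries.

**Theorem 1.** *For every $\Lambda$ there are a constant $C$ and a randomized algorithm, using $\exp(\log^C(n/\varepsilon))$ time and samples, whose output satisfies*
$$\mathrm{KL}(\mathcal D\,\|\,Q)\le\min_{P\in\mathcal P(G)}\mathrm{KL}(\mathcal D\,\|\,P)+\varepsilon\tag{1}$$
*with probability at least $1-\varepsilon$. For any evidence, one can sample exactly from $Q$ conditioned on that evidence, in expected time $\exp(\log^C(n/\varepsilon))$. Within the same time one can estimate any $Q(x)$ to a factor $1\pm\varepsilon$, and any single-variable posterior of $Q$ to additive error $\varepsilon$, with probability at least $1-\varepsilon$.*

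Time counts operations on real numbers. By the chain rule, the right side of (1) also bounds the expected KL error of the posterior of any query variable given any fixed set of evidence variables.

## 3 Core Statistics

### 3.1 Preliminaries

**Positive Latent Trees.** Section 5 reduces Theorem 1 to the following case. Let $T$ be a rooted tree with $n$ leaves in which every internal node $v$ has two children $v_1,v_2$. Every node has a latent state $S_v$. The children's states are drawn from a kernel $B_v(s_1,s_2\mid s)\ge\delta$. Each leaf emits an observed symbol, and all emission probabilities are at least $\delta$. All state spaces have size at most $k=\lfloor1/\delta\rfloor$. We write $x_v$ for the observations below $v$.

The letters $C,c$ denote positive constants that depend only on $\delta$ and may change between occurrences. We may assume that $\varepsilon$ is below a small constant. Put
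$$L=\log(n/\varepsilon),\qquad \xi=\varepsilon/(20n).$$

**Belief Propagation.** The likelihood vectors $\ell_v(s)=P(x_v\mid S_v=s)$ satisfy the belief propagation (BP) recursion
$$\ell_v(s)=\sum_{s_1,s_2}B_v(s_1,s_2\mid s)\,\ell_{v_1}(s_1)\,\ell_{v_2}(s_2).$$
For positive vectors, let $\mathrm{dist}(y,y')=\max_s\log\frac{y(s)}{y'(s)}-\min_s\log\frac{y(s)}{y'(s)}$. We use three facts.

- **(F1)** For any positive inputs, the entries of a BP output are within a factor $1/\delta$ of each other.
- **(F2)** Under a bilinear map with nonnegative coefficients, the distance between outputs is at most the sum of the distances between inputs.
- **(F3)** With its side inputs fixed, a path of $j\ge1$ BP steps acts by a matrix $a(s)b(s')e^{\chi(s,s')}$ with $a,b>0$ and $|\chi|\le C\theta^j$. Here $\theta<1$ depends only on $\delta$.

The first two are immediate. The third follows from Birkhoff's (1957) theorem that a positive matrix whose entries are within a fixed factor of each other contracts dist by a fixed factor $\theta<1$.

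**Clusters.** We need a decomposition of small depth. Order the children of each node so that the one with more leaves, the heavy child, comes second. Consider a maximal path $v^1,\dots,v^m$ that follows heavy children down to a leaf. Let $a_i$ be the light child of $v^i$ for $i<m$, and let $a_m=v^m$. We call the $a_i$ *heads*. Let $[i,j]$ denote the set of leaves below $a_i,\dots,a_j$.

Let $\tau$ be a large constant multiple of $\lceil L\rceil$. For $i\le\tau$ with $i<m$, we call $v^i$ a *window node* and split $[i,m]$ into $[i,i]$ and $[i+1,m]$. If $m>\tau+1$, we call $v^{\tau+1}$ a *tail root* and split $[\tau+1,m]$ by repeatedly halving the index interval. Each $[i,i]$ is then split in the same way along its own heavy path.

The resulting sets are the *clusters*. They are intervals of leaves, and they form a binary hierarchy with fewer than $2n$ members and $d=O(L^2)$ levels. We write $u_1,u_2$ for the children of a cluster $u$. We identify window nodes, tail roots and leaves with their clusters. Every tail root below a head is at distance at least $\tau$ from it.

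The *boundary* $\sigma_u$ of $[i,i]$ or $[i,m]$ is the state at the root of that subtree. For any other $[i,j]$ it is $(S_{v^i},S_{v^{j+1}})$. Given their boundaries, disjoint clusters are independent of each other and of everything outside them, with laws $P_u(x_u\mid\sigma_u)$. Hence there are stochastic kernels $K_u$ such that
$$P_u(x\mid\sigma)=\sum_{\sigma_1,\sigma_2}K_u(\sigma_1,\sigma_2\mid\sigma)P_{u_1}(x_{u_1}\mid\sigma_1)P_{u_2}(x_{u_2}\mid\sigma_2),\qquad
\frac{P_u(x\mid\sigma)}{P_u(x\mid\sigma')}\le\delta^{-3}.\tag{2}$$
In the inequality, changing each end of a segment costs a factor $1/\delta$, and conditioning on the lower end costs one more. It remains true when the $\ell_{a_i}$ are replaced by arbitrary positive vectors. We also regard $K_u$ as a bilinear map.

### 3.2 Difficulty Facing Fixed Core Groups

With singular transitions, BP may recover the root of a tree although no polynomial of degree $n^c$ in the leaves is correlated with it (Koehler and Mossel 2021). Small groups of raw variables can therefore miss the latent state entirely.

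Misspecification adds a second difficulty. An approximation that is accurate on typical samples of a model may fail on all of $\mathcal D$.

### 3.3 The Central Idea

For each cluster $u$ we learn a distribution $Q_u$ by reweighting $Q_{u_1}\otimes Q_{u_2}$. To compete with a model $P$, the regression needs a combination of features that bounds the corresponding weight of $P$ from above everywhere. The bound has to be tight only on average under $Q_{u_1}\otimes Q_{u_2}$. Neither requirement involves $\mathcal D$.

We construct such a bound whenever $Q_{u_1}$ and $Q_{u_2}$ are close to $P$. Strong concavity then shows that any new discrepancy between $Q_u$ and $P$ is a gain in likelihood for the learner. Once the discrepancy is too large to continue, a second round of regressions joins the clusters in groups. The accumulated gain pays for treating different groups as independent.

### 3.4 Definition of Core Features

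Let $M$ be a sufficiently large polynomial in $n/\varepsilon$.

**Definition 1.** Suppose $Q_a$ has been learned for a non-leaf head $a$. Draw independent samples $y^1,\dots,y^M$ from $Q_a$. For each window node $w$ strictly below $a$ and all $i,j\le M$, round the function
$$x_w\longmapsto \frac{Q_a(x_w,\,y^i_{a\setminus w})}{Q_a(x_w,\,y^j_{a\setminus w})}$$
down to an integer power of $1+1/M$. The result is a **core feature anchored at $a$**.

**Definition 2.** The **dictionary** of a cluster $u$ consists of its observed variables and all core features anchored strictly inside $u$. A **polynomial of order $r$** is a linear combination of indicators, each specifying the values of at most $r$ dictionary elements, whose coefficients have absolute sum at most $e^r$.

The ratios in Definition 1 will lie in $[C^{-n},C^n]$. So there are $\mathrm{poly}(n/\varepsilon)$ dictionary elements, each with $\mathrm{poly}(n/\varepsilon)$ values. A function of $q$ elements that is bounded by a constant has order $O(qL)$. Orders add under multiplication.

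### 3.5 Density-Ratio Regression

Let $R$ be a base distribution, $A\ge1$ a cap, and $\alpha\in\{1,2\}$. For a function $g$, put
$$\bar g=\max(g,1/A),\qquad \hat g=\min(\bar g,A),\qquad \phi(g)=\log\hat g-A(\bar g-g).$$
The objective
$$J(g)=\alpha\,\mathbb E_{\mathcal D}\,\phi(g)-\mathbb E_R\,\bar g^{\,\alpha}+1$$
is concave. The procedure $\mathrm{Fit}(R,A,\alpha,r)$ finds a polynomial $g$ of order $r$ that maximizes $J$ to within $\xi$. It returns $Q=R\,\hat g^{\alpha}/\mathbb E_R\,\hat g^{\alpha}$.

**Lemma 1.** *Let $A^{-\alpha}\le z\le A^{\alpha}$ and $\mathbb E_Rz\le1$. Suppose a polynomial $f$ of order $r$ satisfies $f\ge z^{1/\alpha}$ everywhere and $\mathbb E_Rf^\alpha\le\mathbb E_Rz+\xi$. Then $\mathbb E_{\mathcal D}\log\frac Q{Rz}\ge-2\xi$. If $\alpha=2$, then also*
$$\mathbb E_{\mathcal D}\log\frac Q{Rz}\ge\frac\lambda{32}-4\xi,\qquad\text{where }\lambda=\sum_x\Big(\sqrt{Q(x)}-\sqrt{R(x)z(x)}\Big)^2 .$$

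*Proof.* Since $\log t\le t-1$, we have $\mathbb E_{\mathcal D}\log(Q/R)\ge J(g)$. The hypotheses give $J(f)\ge\mathbb E_{\mathcal D}\log z+1-\mathbb E_Rz-\xi$. The first claim follows.

Let $\alpha=2$, and take norms in $L^2(R)$. Then
$$J(g)+\xi\ge J\big(\tfrac{f+g}2\big)\ge\tfrac12J(f)+\tfrac12J(g)+\tfrac14\|f-\bar g\|^2 .$$
So $\mathbb E_{\mathcal D}\log\frac Q{Rz}\ge(1-\mathbb E_Rz)+\frac12\|f-\bar g\|^2-3\xi$. On the other hand,
$$\sqrt\lambda\le2\|\hat g-\sqrt z\|+1-\|\sqrt z\|,\qquad \|\hat g-\sqrt z\|\le\|\bar g-f\|+\sqrt\xi .$$
Thus $\lambda\le16\|f-\bar g\|^2+16\xi+2(1-\mathbb E_Rz)$, which gives the second claim. ∎

## 4 Main Algorithm

We describe the algorithm for positive latent trees. The integers $r,b=L^{O(1)}$ are fixed in the Appendix, which contains the proof of (1).

### 4.1 The Learning Algorithm

**Step 1. Model Construction:** Build the cluster hierarchy of $T$.

**Step 2. Stage 1 Regression:** Visit the clusters from the leaves upward. Let $R_u$ be uniform if $u$ is a leaf, and let $R_u=Q_{u_1}\otimes Q_{u_2}$ otherwise. Using the dictionary of $u$, compute
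$$Q_u=\mathrm{Fit}(R_u,\delta^{-3},2,r).$$
If $u$ is a non-leaf head, create the core features anchored at it.

**Step 3. Stage 2 Regression:** A *group* is a sequence of at most $b$ disjoint, consecutive clusters. For every group $\mathcal G$, using the union of its members' dictionaries, compute
$$Q_{\mathcal G}=\mathrm{Fit}\Big(\bigotimes_{u\in\mathcal G}Q_u,\ \delta^{-3b},\ 1,\ br\Big).$$
Estimate its score $\mathbb E_{\mathcal D}\log Q_{\mathcal G}$ to within $\xi$.

**Step 4. Selection:** Find the partition of the leaves into groups with the largest total estimated score. This is a longest-path problem in an acyclic graph on the leaf positions.

**Output:** The product $Q$ of the selected $Q_{\mathcal G}$.

### 4.2 The Inference Algorithm

**Step 1. Evaluating Weights:** Up to normalization, $Q_u$ is the product of the weights $\hat g^2$ fitted inside $u$. To evaluate them we need $\mathrm{poly}(n/\varepsilon)$ core features. Each requires two unnormalized evaluations at a lower level. The recursion has depth $d$, so it costs $\exp(L^{O(1)})$.

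**Step 2. Conditional Sampling:** Leaves are sampled directly. To sample from $Q_u$ given evidence, sample each child given its share of the evidence and accept with probability $\hat g^2/A^2\ge\delta^{12}$. This takes at most $C^d$ recursive calls in expectation. A group is handled in the same way, with acceptance probability at least $\delta^{6b}$.

**Step 3. Computing Query Results:** Estimate posteriors by averaging conditional samples. To estimate $Q(x)$, estimate each normalizer $\mathbb E_R\,\hat g^\alpha$ by sampling.

These procedures also implement the learning algorithm. There are $\exp(L^{O(1)})$ calls to Fit. In each, the dimension, coefficient radius and Lipschitz constant are $\exp(L^{O(1)})$. By Hoeffding's inequality and a covering argument, $\exp(L^{O(1)})$ fresh samples from $\mathcal D$ and $R$ approximate $J$ uniformly to within $\xi/4$. Projected subgradient ascent then finds the required $g$. We set sample sizes and a time limit so that all fits and score estimates succeed with probability at least $1-\varepsilon/2$.

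## 5 Extending to Loopy Graphs through Tree-Partitions

A *tree-partition* of $G$ divides its vertices into bags indexed by a tree, so that every edge lies within a bag or joins adjacent bags. Graphs of bounded degree and treewidth have tree-partitions with bags of bounded size (Ding and Oporowski 1995). One with a possibly larger constant bound can be found in polynomial time (Bodlaender, Groenland, and Jacob 2022).

**Proposition 1.** *From $G$ and $\mathscr O$ one can construct in polynomial time a tree $T$ with $O(n)$ leaves on which every $P\in\mathcal P(G)$ is a positive latent tree model. Each leaf emits a bounded, possibly empty, tuple of the variables in $\mathscr O$, and $\delta$ depends only on $\Lambda$.*

*Proof.* Take a tree-partition and delete the tree edges that carry no edge of $G$. Join the components in a chain by trivial potentials, and choose a root. The resulting tree has bounded degree. Every clique of $G$ lies in one bag or in two adjacent bags. So the bags form a pairwise tree model whose potentials lie between positive constants.

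Let $N_\nu$ be the channel that replaces its input by a uniform value with probability $\nu$. Write each edge potential as $\psi=(\psi N_\nu^{-1})N_\nu$. For a small constant $\nu$, both factors have entries bounded below. This places a new latent variable $s_v$ on the edge above each bag $v$. At the root, let $s_v$ be constant. Consider the tuple formed by the observed part of $v$ and the variables on the edges to its children. Its conditional law $H_v$ given $s_v$ has entries bounded below, and these kernels generate $P$.

It remains to realize $H_v$ by positive binary kernels. Arrange the components of the tuple as the leaves of a binary tree whose top node holds the whole tuple. Each node passes the appropriate subtuple to each child through an independent copy of $N_{\nu'}$. The observed component is emitted through one more copy. The total channel $N$ is within $O(\nu')$ of the identity. So for a small constant $\nu'$, the matrix $H_vN^{-1}$ is a stochastic kernel with entries bounded below. Give the node $s_v$ two children: the top node, drawn from $H_vN^{-1}$, and a dummy leaf with one state. ∎

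## 6 Conclusion

For positive latent-variable models with bounded alphabets on a known graph of bounded degree and treewidth, the likelihood of the best model can be matched on arbitrary data without local search. The method learns its core statistics from the data and retains conditional inference. Its output is improper, and its cost is quasi-polynomial with an exponent that depends on $\Lambda$. We leave open whether polynomial time is possible and whether the graph must be known.

## Appendix

### A.1 Messages and Gaps

Fix a positive latent tree model $P$ on $T$, and assume that all fits and score estimates succeed. The following objects are used only in the analysis.

For each cluster $u$, let $\pi_u$ be a prior on its boundary that maximizes $\mathbb E_{Q_u}\log\bar P_u$, where $\bar P_u=\sum_\sigma\pi_u(\sigma)P_u(\cdot\mid\sigma)$. Define the *message* and the *weight*
$$m_u(\sigma)=\frac{P_u(x_u\mid\sigma)}{\bar P_u(x_u)},\qquad z_u=\frac{\bar P_u}{\bar P_{u_1}\bar P_{u_2}} .$$
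At a leaf, put $z_u=\bar P_u/R_u$. By (2), $m_u\in[\delta^3,\delta^{-3}]$ and $z_u\in[\delta^6,\delta^{-6}]$. The optimality conditions for $\pi_u$ are
$$\mathbb E_{Q_u}m_u(\sigma)\le1,\quad\text{with equality if }\pi_u(\sigma)>0.\tag{3}$$
At a non-leaf cluster, (2) gives
$$z_um_u=K_u(m_{u_1},m_{u_2}),\qquad z_u=\pi_u\cdot K_u(m_{u_1},m_{u_2}).\tag{4}$$
Hence $\mathbb E_{R_u}z_u\le1$ for every $u$.

**Definition 3.** The local and cumulative **gaps** are
$$\lambda_u=\sum_x\big(\sqrt{Q_u}-\sqrt{R_uz_u}\big)^2,\qquad \kappa_u=C_0\,d\sum_{\text{clusters }v\subseteq u}(\lambda_v+\xi),$$
where the constant $C_0\ge1$ is fixed in Lemma 2. Given a threshold $t_0$, a cluster is **accessible** if it is a leaf or both of its children have $\kappa\le t_0$.

The gaps $\kappa$ are superadditive over disjoint subclusters and are at least $\xi$. Subclusters of accessible clusters are accessible.

**Theorem 2.** *There are $r=L^{O(1)}$ and $t_0=L^{-O(1)}$, independent of $P$ and $\mathcal D$, for which the following holds except on an event of probability $\varepsilon/2$. Let $u$ be accessible, and let $F$ be $\sqrt{z_u}$ or a coordinate of $m_u$. Then some polynomial $F^+$ of order $r$ in the dictionary of $u$ satisfies*
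$$F^+\ge F\text{ everywhere},\qquad\|F^+-F\|_{L^2(R_u)}\le\xi^2/n .$$

### A.2 Proof of Theorem 1

Section 4.2 proves the claims about running time and inference. To prove (1), let $P$ be the minimizer, represented as in Proposition 1.

**The gain from Stage 1.** By Theorem 2, Lemma 1 applies with $z=z_v$ at every accessible cluster $v$. For accessible $u$, telescoping gives
$$\mathbb E_{\mathcal D}\log\frac{Q_u}{\bar P_u}=\sum_{v\subseteq u}\mathbb E_{\mathcal D}\log\frac{Q_v}{R_vz_v}\ge\sum_{v\subseteq u}\Big(\frac{\lambda_v}{32}-4\xi\Big).$$
Let $\mathcal U$ be the set of maximal accessible clusters. It partitions the leaves, and there are $|\mathcal U|-1$ inaccessible clusters. Each minimal inaccessible cluster has a child in $\mathcal U$ with $\kappa>t_0$. Therefore $|\mathcal U|-1\le(d/t_0)\sum_{u\in\mathcal U}\kappa_u$, and
$$\sum_{u\in\mathcal U}\mathbb E_{\mathcal D}\log\frac{Q_u}{\bar P_u}\ge\frac{(|\mathcal U|-1)\,t_0}{32C_0d^2}-10n\xi .\tag{5}$$

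**Stage 2 preserves the gain.** Divide $\mathcal U$ from left to right into groups of size $b$, the last possibly smaller. For such a group $\mathcal G$, the marginal of $P$ is
$$P(x_{\mathcal G})=z_{\mathcal G}\prod_{u\in\mathcal G}\bar P_u,\qquad z_{\mathcal G}=\sum_{(\sigma_u)}P\big((\sigma_u)_{u\in\mathcal G}\big)\prod_{u\in\mathcal G}m_u(\sigma_u).$$
We have $z_{\mathcal G}\in[\delta^{3b},\delta^{-3b}]$, and by (3) its mean under $\bigotimes Q_u$ is at most 1. Replace every $m_u(\sigma)$ by its upper polynomial. This gives an upper bound on $z_{\mathcal G}$ of order $br$. Since $Q_u\le CR_u$, the mean increases by at most $(1+C\xi^2/n)^n-1\le\xi$. Lemma 1 yields
$$\mathbb E_{\mathcal D}\log\frac{Q_{\mathcal G}}{P(x_{\mathcal G})}\ge\sum_{u\in\mathcal G}\mathbb E_{\mathcal D}\log\frac{Q_u}{\bar P_u}-2\xi .\tag{6}$$

**The cost of separating the groups.** By (2), conditioning on outside observations changes the probability of a cluster's configuration by a factor in $[\delta^3,\delta^{-3}]$. A prefix of the leaves is a union of at most $d$ clusters. Hence
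$$P(x_{\rm prefix},x_{\rm rest})\le\delta^{-6d}P(x_{\rm prefix})P(x_{\rm rest}).$$
This inequality survives marginalization. Applying it at each of the at most $(|\mathcal U|-1)/b$ group boundaries gives
$$\log P(x)\le\sum_{\mathcal G}\log P(x_{\mathcal G})+\frac{|\mathcal U|-1}{b}\,6d\log\frac1\delta .\tag{7}$$

Take $b=\lceil192\,C_0d^3\log(1/\delta)/t_0\rceil$. Then the gain in (5) covers the loss in (7). By (6), this partition has total score at least $\mathbb E_{\mathcal D}\log P-12n\xi$. Selection loses at most $2n\xi$ more. Thus $\mathbb E_{\mathcal D}\log Q\ge\mathbb E_{\mathcal D}\log P-\varepsilon$, which is (1). ∎

The remaining sections prove Theorem 2.

### A.3 A Small Gap Implies Closeness

For a window node, tail root or leaf $v$, put
$$\omega_v(s)=\mathbb E_{Q_v}m_v(s)\le1,\qquad W_v(\cdot\mid s)=Q_v\,m_v(s)/\omega_v(s).$$
Define $\hat P_v(\cdot\mid s)$ to be $P_v(\cdot\mid s)$ at a leaf and $W_v(\cdot\mid s)$ at a tail root. At a window node, define it from the children by the BP recursion. Thus $\hat P$ treats each tail as a single observation.

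**Lemma 2.** *If $C_0$ is large enough, every window node or leaf $v$ satisfies*
$$\Big\|Q_v-\sum_s\pi_v(s)\hat P_v(\cdot\mid s)\Big\|_1\le\sqrt{\kappa_v}.$$

*Proof.* Let $h_v=\max_s\|\sqrt{W_v(\cdot\mid s)}-\sqrt{\hat P_v(\cdot\mid s)}\|_2$. This vanishes at tail roots. At a window node, put
$$V(\cdot\mid s)=\sum_{s_1,s_2} B_v(s_1,s_2\mid s)\,W_{v_1}(\cdot\mid s_1)\otimes W_{v_2}(\cdot\mid s_2).$$
By (4), $R_vz_vm_v(s)$ is the same sum with the extra factors $\omega_{v_1}(s_1)\omega_{v_2}(s_2)$. These are close to 1, because
$$\delta\max_{s_1,s_2}\big(1-\omega_{v_1}(s_1)\omega_{v_2}(s_2)\big)\le1-\mathbb E_{R_v}z_v\le2\sqrt{\lambda_v}.$$
Since $m_v$ is bounded, it follows that $\|\sqrt{Q_vm_v(s)}-\sqrt{V(\cdot\mid s)}\|_2\le C\sqrt{\lambda_v}$. Normalizing the first vector at most doubles this distance. Squared Hellinger distance is jointly convex and subadditive on products, so
$$h_v\le\big(h_{v_1}^2+h_{v_2}^2\big)^{1/2}+C\sqrt{\lambda_v}.$$
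At a leaf, $R_vz_vm_v(s)=P_v(\cdot\mid s)$, so $h_v\le C\sqrt{\lambda_v}$.

Squaring gives $h_v^2\le(1+1/d)(h_{v_1}^2+h_{v_2}^2)+Cd\lambda_v$. Hence $h_v^2\le Cd\sum_{w\subseteq v}\lambda_w$. By (3), $Q_v=\sum_s\pi_v(s)W_v(\cdot\mid s)$, so the distance in the lemma is at most $2h_v$. ∎

Write $\hat\ell_v(s)=\hat P_v(x_v\mid s)$, and write $\hat{\mathbb E}$ for expectation under $\hat P$. By (F1), changing the prior at a window node changes the expectation of a nonnegative function by a factor of at most $1/\delta$. We therefore omit the prior in bounds that hold up to constants.

### A.4 Core Statistics Determine Messages

**Lemma 3.** *With probability at least $1-\varepsilon/2$, the following holds for every non-leaf head $a$ and every window node $w$ at distance between $1$ and $\tau-1$ below it. There is a tuple $Z_{a,w}(x_w)$ of at most $k$ core features anchored at $a$ with this property: under $\hat P_a$ with prior $\pi_a$, resampling $X_w$ from its conditional law given $Z_{a,w}$ changes the law of $X_a$ by at most $C\kappa_a^{1/4}$ in $\ell_1$.*

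We call $Z_{a,w}$ a *core statistic*. For a leaf $w$ we put $Z_{a,w}=X_w$.

*Proof.* Condition on everything computed before the samples of Definition 1 are drawn. Put $\eta=\kappa_a^{1/4}\ge\xi^{1/4}$. We may assume that $\eta$ is small. For a value $y$ of $X_{a\setminus w}$, let $p_y$ and $q_y$ be the conditional laws of $X_w$ under $\hat P_a$ and $Q_a$. The $p_y$ span a space of dimension at most $k$, and they are pointwise within a factor $1/\delta$ of each other. Call $y$ *good* if $\|p_y-q_y\|_1\le\eta$. By Lemma 2 and Markov's inequality, $y$ is good with $Q_a$-probability at least $1-2\eta$.

Among the good sampled $p_y$, choose a basis $p_1,\dots,p_j$ of maximum volume. By Cramer's rule, it *covers* every good sample, meaning that $p_y$ is a combination of the basis with coefficients in $[-1,1]$. Now fix any set of at most $k$ sample indices. If the good values that it does not cover have probability above $\eta$, the other samples all avoid them with probability at most $e^{-(M-k)\eta}$. Take a union bound over the at most $(M+1)^k$ index sets and over all pairs $(a,w)$. With probability at least $1-\varepsilon/2$, each chosen basis then covers all $y$ outside a set of $Q_a$-probability $3\eta$. By Lemma 2, this set has $\hat P_a$-probability at most $C\eta$.

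Let $\rho_i$ be $q_i/q_1$ clipped to $[\delta,1/\delta]$. Since $\rho_i$ lies between $q_i/q_1$ and $p_i/p_1$,
$$|\rho_ip_1-p_i|\le|q_i-p_i|+\delta^{-1}|q_1-p_1|.$$
One core feature determines $\rho_i$ up to a factor $1+1/M$. Let $Z$ be the tuple of these $j$ features. For every covered $y$, the ratio $p_y/p_1$ is then within $C\eta$ in $L^1(p_1)$ of a function of $Z$ with values in $[\delta,1/\delta]$. For other $y$ use the constant 1.

By Bayes' rule, $\hat P(y\mid x_w)$ is proportional to $\hat P(y)\,p_y(x_w)/p_1(x_w)$, with normalizer in $[\delta,1/\delta]$. It is therefore within $C\eta$, in mean $\ell_1$ distance, of a kernel that depends only on $Z$. By Jensen's inequality the same holds for $\hat P(y\mid Z)$. So $\hat{\mathbb E}\|\hat P(\cdot\mid X_w)-\hat P(\cdot\mid Z)\|_1\le C\eta$, which is the claim. ∎

We assume the event of Lemma 3 from now on. A core statistic may miss parts of the latent state that the other observations do not reveal. The next lemma shows that such parts cannot carry information far up the tree.

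**Lemma 4.** *Consider latent states on a complete binary tree of depth $H$, with all kernel entries and root probabilities at least $\delta'=\delta^3$. Let the bottom nodes emit $Y_i$ through arbitrary finite channels. Let $\Delta$ be the $\ell_1$ distance between the law of $Y$ and the product of its marginals. Then*
$$\mathbb E\big\|P(S_{\rm root}\mid Y)-P(S_{\rm root})\big\|_2\le C\big(e^{-cH}+\Delta^c\big).$$

*Proof.* Let $\nu_v$ be the law of $S_v$, and let $\mu_v$ be its posterior given the emissions below $v$. Put $\gamma=\delta'^2/2$ and $a_0=\delta'/\sqrt k$. Choose a constant $h_0$ with $3a_0^{-2}(1+\gamma)^{-2h_0}\le1/16$, and let $N=2^{h_0}$.

*Claim.* Let $0<\beta\le1$ and $\Delta\le c\beta^{2N}$. If the $N$ nodes $i$ at distance $h_0$ below $v$ satisfy $\|\mu_i-\nu_i\|_{L^2}\le\beta$, then $\|\mu_v-\nu_v\|_{L^2}\le\beta/2$.

Iterating the claim gives the bound $\max\{2^{-\lfloor H/h_0\rfloor},(\Delta/c)^{1/2N}\}$ at the root, which proves the lemma.

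To prove the claim, let $U$ be the product of the laws of the $N$ blocks of emissions. It is within $(N+1)\Delta$ of their true joint law. For a node $w$ between these blocks and $v$, put $G_w(s)=P(y_w,S_w=s)/U(y_w)$, and let $\rho_w$ be the sum of its coordinates. Then $G_i=\mu_i$ and $G_w=\mathcal B_w(G_{w_1},G_{w_2})$, where
$$\mathcal B_w(g_1,g_2)(s)=\nu_w(s)\sum_{s_1,s_2}B_w(s_1,s_2\mid s)\frac{g_1(s_1)\,g_2(s_2)}{\nu_{w_1}(s_1)\,\nu_{w_2}(s_2)} .$$
This map sends $(\nu_{w_1},\nu_{w_2})$ to $\nu_w$. On nonnegative inputs, each output coordinate is at least $\delta'^2$ times the sum of the coordinates. The depth is constant, so $\rho_w\le C$ and $\mathbb E_U(\rho_w-1)^2\le C\Delta$.

Under $U$, the vectors $D_i=\mu_i-\nu_i$ are independent and centered. We can write
$$G_w=\nu_w+\sum_{I\ne\emptyset}G_{w,I}(D),$$
where $G_{w,I}$ is multilinear in $(D_i)_{i\in I}$. These terms are orthogonal, and their second moments depend only on the covariance matrices $\Sigma_i$ of the $D_i$.

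Let $t=\max(1,a_0/\beta)\le1/\beta$. Choose independent centered vectors $D_i'$ with covariances $t^2\Sigma_i$ such that each $\nu_i+D_i'$ is a probability vector. If $t=1$, take $D_i'=D_i$. Otherwise apply $t\Sigma_i^{1/2}$ to a vector of uniform signs. The result has coordinate sum zero and norm at most $\delta'$. Define
$$G_i^*=\nu_i+D_i',\qquad G_w^*=(1+\gamma)\,\mathcal B_w(G^*_{w_1},G^*_{w_2})-\gamma\nu_w .$$
Then $G_w^*=\nu_w+\sum_{I\neq\emptyset}(1+\gamma)^{n_w(I)}G_{w,I}(D')$, where $n_w(I)<N$ counts the strict ancestors of $I$ up to and including $w$.

By orthogonality, the coordinate sums satisfy $\mathbb E(\rho_w^*-1)^2\le C\beta^{-2N}\Delta$. So all $\rho_w^*$ lie in $[1/2,3/2]$, except with probability $C\beta^{-2N}\Delta$. On this event every $G_w^*$ is nonnegative, by induction: $\mathcal B_w(G^*_{w_1},G^*_{w_2})$ has sum at least $1/2$, so each of its coordinates is at least $\gamma$. Thus $\|G_v^*\|_2\le3/2$ on the event, while $\|G_v^*\|_2\le C$ always. For small $c$ we obtain $\mathbb E\|G_v^*\|_2^2\le3$.

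Every nonempty $I$ has $n_v(I)\ge h_0$. Orthogonality now gives
$$(1+\gamma)^{2h_0}\,t^2\,\mathbb E_U\|G_v-\nu_v\|_2^2\le3,$$
so $\|G_v-\nu_v\|_{L^2(U)}\le\beta/4$. Replacing $G_v=\rho_v\mu_v$ by $\mu_v$, and then $U$ by the true law, adds at most $C\sqrt\Delta\le\beta/4$. ∎

**Definition 4.** Let $a$ be a non-leaf head and let $w$ lie at distance $j\ge0$ below it. Let $H\ge0$ be an integer with
$$1\le j+H\le\tfrac1{20}\log_2(1/\kappa_a).$$
The right side is less than $\tau$, because $\kappa_a\ge\xi$. The *frontier* consists of the nodes at distance $H$ below $w$ and the leaves at smaller distance. The **summary of height $H$** is the vector
$$y_{a,w,H}(s)=\hat P\big((Z_{a,w'})_{w'\in\text{frontier}}\ \big|\ S_w=s\big),$$
evaluated at the observed values of the statistics.

A summary depends on at most $k2^H$ dictionary elements, and its entries are within a factor $1/\delta$ of each other. At a leaf it equals $\ell_w$. Elsewhere, for $H\ge1$, it is obtained by one BP step from the children's summaries of height $H-1$.

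**Lemma 5.** $\hat{\mathbb E}\,\mathrm{dist}(y_{a,w,H},\hat\ell_w)\le Ce^{-cH}$.

*Proof.* We may assume that $H\ge1$ and that $w$ is not a leaf. Let $Z$ collect the $N\le2^H$ frontier statistics. Resampling all frontier blocks in turn changes the law of $X_a$ by at most $CN\kappa_a^{1/4}$, and it makes the blocks independent given $Z$. Let $\Delta(Z)$ be the distance between their true conditional law and the product of its marginals. Then
$$\hat{\mathbb E}\Delta(Z)\le CN^2\kappa_a^{1/4}\le C2^{-3H}.$$

Given $Z$, the latent states form a Markov tree whose kernels are the original ones reweighted by two summaries. Their entries are at least $\delta^3$. Leaves above depth $H$ now have constant emissions, and we pad them to depth $H$ with one-state nodes. Apply Lemma 4 at each child $w_i$ of $w$.

The ratio of posterior to prior at $w_i$ is proportional to $\hat\ell_{w_i}/y_{a,w_i,H-1}$, and both distributions are bounded below. So the distance between these two vectors has conditional mean at most $C(e^{-cH}+\Delta(Z)^c)$. Jensen's inequality and (F2) finish the proof. ∎

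### A.5 From Coarse Predictions to Accurate Polynomials

Fix an accessible non-leaf cluster $u$. Take $q$ heads with disjoint subtrees, each contained in a child of $u$. Let $F(y_1,\dots,y_q)$ be a function of positive vectors at these heads. Call $F$ *regular* if:

- it is invariant under rescaling each $y_i$;
- for all positive $y$, the map $\zeta\mapsto F(y_1(1+\zeta_1),\dots,y_q(1+\zeta_q))$, with entrywise products, is holomorphic and bounded by $C$ on $\sum_i\|\zeta_i\|_\infty<1/4$.

A *circuit* applies a regular $F$ to vectors computed by BP through window nodes, starting from a set of input nodes. The input at $w$ is a positive vector that depends only on $x_w$ and whose entries are within a factor $1/\delta$ of each other.

**Lemma 6.** *Let $w_1,\dots,w_j$ be input nodes of a circuit, with $h$ strict ancestors in the circuit altogether. Switch the input at each $w_i$ between $y_i^0$ and $y_i^1$, keeping the other inputs fixed. The $j$-fold mixed difference of the output has absolute value at most*
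$$(Cj)^{3j}\,\theta^{h}\prod_{i=1}^j\mathrm{dist}(y_i^0,y_i^1).$$

*Proof.* Fewer than $j$ of the ancestors are branching points. The others form fewer than $2j$ paths. Write the matrix of each path as in (F3), and replace its factor $e^\chi$ by $e^{t\chi}$, with a new variable $t$ for each path. Likewise, after rescaling, write $y_i^1=y_i^0e^{\chi}$ with $\|\chi\|_\infty\le\mathrm{dist}(y_i^0,y_i^1)$, and use the input $y_i^0e^{t\chi}$. This gives at most $3j$ variables $t_l$, with functions $\chi_l$.

If the variable of a path is zero, its matrix has rank one. By scale invariance the output then ignores the inputs below that path, so the mixed difference in the inputs vanishes. The quantity we want is therefore the mixed difference over $\{0,1\}$ in *all* the variables.

Each coordinate at a top head is a positive combination of terms $\exp(\sum_lt_l\chi_l)$, where the sum runs over the variables below that head. Start from any real $t$, and perturb each $t_l$ by a complex number of modulus at most $1/(15j\|\chi_l\|_\infty)$. The relative changes at the top heads then sum to at most $e^{1/5}-1<1/4$. By Cauchy's estimate, the full mixed derivative is at most $C\prod_l15j\|\chi_l\|_\infty$. Integrate over the unit cube, and use that the paths have total length at least $h-j$. ∎

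Now mark some window nodes of a circuit, possibly including input nodes, as *checkpoints*. Give each checkpoint a *predictor* $g_w(x_w)$, which is a vector of the kind allowed as an input. Let $g_w^+$ be the vector obtained at $w$ when all checkpoints strictly below $w$ are overwritten by their predictors.

A set $\mathcal A$ of checkpoints is *closed* if it contains every checkpoint above each of its members. Let $\mathrm{low}(\mathcal A)$ be the set of members that have no other member below them. Let $F_{\mathcal A}$ be the circuit in which all checkpoints outside $\mathcal A$ are overwritten by their predictors.

**Lemma 7.** *There are constants $\gamma_0,\eta_0>0$ with the following property. Suppose $\mathbb E_{Q_w}\mathrm{dist}(g_w,g_w^+)\le\eta\le\eta_0$ at every checkpoint, and suppose there are $N\le\eta^{-\gamma_0}$ checkpoints. Then for every $p\ge qd$, the output is within $e^{-p}$ in $L^{24}(R_u)$ of a signed sum of at most $e^p$ circuits $F_{\mathcal A}$, each with $|\mathcal A|\le pd$.*

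*Proof.* The output equals $\sum_{\mathcal A\text{ closed}}\tilde F_{\mathcal A}$, where
$$\tilde F_{\mathcal A}=\sum_{\mathcal S\subseteq\mathrm{low}(\mathcal A)}(-1)^{|\mathcal S|}F_{\mathcal A\setminus\mathcal S}.$$
Indeed, the coefficient of any $F_{\mathcal A'}$ is an alternating sum over subsets of the highest checkpoints outside $\mathcal A'$. It vanishes unless $\mathcal A'$ contains every checkpoint.

Let $\mathrm{low}(\mathcal A)=\{w_1,\dots,w_j\}$, with $h$ strict ancestors in the circuit, and put $e_i=\mathrm{dist}(g_{w_i},g_{w_i}^+)\le C$. Lemma 6 gives $|\tilde F_{\mathcal A}|\le(Cj)^{3j}\theta^h\prod_ie_i$.

At most $h+qd$ clusters strictly contain some $w_i$. Using $Q_v\le C\,Q_{v_1}\otimes Q_{v_2}$ at each of them inside $u$ gives $\mathbb E_{R_u}\prod_ie_i\le C^{h+qd}\eta^j$. The $e_i$ are bounded, and $\min(1,x)\le x^{24c}$ for $c\le1/24$. Therefore
$$\Big\|\prod_ie_i\Big\|_{24}\le C^j\big(C^{h+qd}\eta^j\big)^{c}.$$
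Fix $c$ so small that $C^c\le\min(e,1/\theta)$. The factor $\theta^h$ then cancels the growth in $h$, and $\|\tilde F_{\mathcal A}\|_{24}\le e^p(CN^3\eta^c)^j$.

At most $N^j$ closed sets have $j$ lowest members. With $\gamma_0=c/16$ and $\eta_0$ small, their terms have total norm at most $e^p(\eta^{c/2}/2)^j$. Keep only the terms with
$$j\le j_0=\Big\lfloor\frac{4p}{c\log(1/\eta)}\Big\rfloor\le p .$$
The error is at most $e^{-p}$. The retained terms contain at most $(2N+1)^{j_0}\le e^p$ circuits, and their sets have at most $j_0d$ members. ∎

**Lemma 8.** *Put $\iota=(\xi/n)^3$. For a suitable $t_0=L^{-O(1)}$, the following holds for every accessible non-leaf $u$. Each of the functions $z_u^{1/4}$ and $\sqrt{m_v(\sigma)}$, for clusters $v\subseteq u$, is within $\iota^2$ in $L^{24}(R_u)$ of a polynomial of order $L^{O(1)}$ in the dictionary of $u$.*

*Proof.* Messages of leaves are functions of one dictionary element, so consider the other cases.

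**The initial circuit.** For a cluster $[i,j]$ with $i<j$, our function is a product of fixed powers of at most three multilinear forms in the vectors $\ell_{a_i},\dots,\ell_{a_j}$. These forms have nonnegative coefficients. The function is scale invariant and, by (2), bounded on all positive inputs. A perturbation with $\sum\|\zeta_l\|_\infty<1/4$ changes each form by a relative amount less than $e^{1/4}-1<1/2$. So the function is regular.

By (F3), the first and last $\tau$ steps of a segment have rank one up to a factor $\exp(\pm C\theta^\tau)$. We can therefore set all head vectors between them to the all-ones vector, changing the message by at most $C\theta^\tau$. For $z_u$ we do this in both children and use (4). This leaves $q=O(\tau)$ heads, each with $\kappa\le t_0$.

Let $\ell_w^\circ$ be the BP vector at $w$ computed with all-ones inputs at the tail roots. For a head $w$, (F3) shows that $\ell^\circ_w$ is within distance $Cn\theta^\tau$ of both $\ell_w$ and $\hat\ell_w$. Use $\ell_w^\circ$ as the input at each of the $q$ heads. We choose $\tau=O(L)$ so large that $Cn^2\theta^\tau\le\iota^2/2$, which bounds the error so far.

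We now simplify this circuit in rounds, each of which applies Lemma 7 to every current circuit. Call $\ell^\circ_w$ at a non-leaf head an *exact input*. Inputs at leaves and tail roots are left alone.

**Phase 1: removing exact inputs.** Suppose all exact inputs have $\kappa_w\le t$, where $\xi\le t\le t_0$. To *open* an exact input is to replace it by the BP recursion along the window of its heavy path. This creates at most $\tau+1$ inputs and does not change the output. Open exact inputs until all remaining ones have $\kappa\le t^{1+\gamma_1}$, where $\gamma_1$ is a small constant.

Let the checkpoints be the opened heads and the remaining exact inputs. By superadditivity, at most $dt^{-\gamma_1}$ heads are opened within each old input. If the circuit had $I$ inputs, then
$$N\le CI\tau d\,t^{-\gamma_1}.$$
At a checkpoint $w$, use the predictor $g_w=y_{w,w,H}$ with $H=\lfloor\frac1{20}\log_2(1/t)\rfloor$. Compare both $g_w$ and $g_w^+$ with $\hat\ell_w$. Lemma 5 and (F2) give $\hat{\mathbb E}\,\mathrm{dist}(g_w,g_w^+)\le C\tau e^{-cH}+Cn\theta^\tau$. By Lemma 2, passing to $Q_w$ adds at most $C\sqrt t$. So we may take
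$$\eta=C\tau t^{c}.$$
After Lemma 7 is applied, all exact inputs have $\kappa\le t^{1+\gamma_1}$. Starting from $t_0\le1/2$, the threshold falls below $\xi$ after $O(\log L)$ rounds. No exact input then remains.

**Phase 2: lowering summaries.** Suppose all summary inputs have height at most $H$. Initially $H=O(L)$. Put $H'=H-\lceil\gamma_2H\rceil$, where $\gamma_2$ is a small constant. Unfold each summary of height above $H'$ by BP until its inputs are leaves or summaries of height $H'$.

Let the unfolded nodes be the checkpoints. Give such a node $w$ the predictor $y_{a,w,H'}$, keeping the anchor $a$. Then $g_w^+$ is one BP step applied to the children's summaries of height $H'$. By Lemmas 2 and 5, (F2), and $\kappa_w\le\kappa_a\le2^{-20H'}$, we may take
$$\eta=Ce^{-cH'},\qquad N\le CI\,2^{\gamma_2H}.$$
After Lemma 7 is applied, all heights are at most $H'$. We stop when $H\le C_3\log L$, for a constant $C_3$ chosen below. This takes $O(\log L)$ rounds.

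**Checking the hypotheses.** Number the rounds of both phases consecutively from 0. In round $i$ use $p_i=2^ip_0$, where $p_0=qd+CL$. There are $O(\log L)$ rounds, with a constant that does not depend on $t_0$ or $C_3$. So every $p_i$ is $L^{O(1)}$.

Each input of $F_{\mathcal A}$ either sits at an old input node or was created by opening or unfolding a member of $\mathcal A$. Round $i$ therefore adds at most $p_id(\tau+1)$ inputs. Hence $I\le L^{C_1}$ throughout, where $C_1$ does not depend on $t_0$ or $C_3$.

First choose $\gamma_1$ and $\gamma_2$ small in terms of $\gamma_0$ and the exponents $c$ above. This fixes $C_1$. Then choose $t_0=L^{-C_2}$, with $C_2$ and $C_3$ large. The displayed bounds give $\eta\le\eta_0$ and $N\le\eta^{-\gamma_0}$ in every round.

**The final polynomial.** Before round $i$ there are at most $e^{p_0+\dots+p_{i-1}}=e^{p_i-p_0}$ circuits. That round therefore adds error at most $e^{-p_0}$. The total over all rounds is at most $\iota^2/2$.

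At the end we have a signed sum of $\exp(L^{O(1)})$ circuits. Each is a bounded function of at most $Ik2^{C_3\log L}=L^{O(1)}$ dictionary elements. All anchors lie in children of $u$. The sum is the required polynomial. ∎

### A.6 Proof of Theorem 2

For a leaf, take $F^+=F$. Otherwise, square the polynomials of Lemma 8. This gives nonnegative polynomials $f$ and $f_v(\sigma)$ that are within $C\iota^2$ in $L^{12}(R_u)$ of $\sqrt{z_u}$ and $m_v(\sigma)$, respectively. At leaves take $f_v=m_v$.

We now build a polynomial that detects every configuration on which these approximations fail. For all non-leaf clusters $v\subseteq u$ and all $\sigma$, consider the residuals
$$K_v(f_{v_1},f_{v_2})(\sigma)-f_v(\sigma)\,\big(\pi_v\cdot K_v(f_{v_1},f_{v_2})\big),$$
together with $f^2-\pi_u\cdot K_u(f_{u_1},f_{u_2})$. They have degree at most three in the approximations, and by (4) they vanish at the true values. By Hölder's inequality, each has $L^4(R_u)$ norm at most $C\iota^2$. Let $\Psi$ be the sum of their squares divided by $\iota^2$. Then $\Psi$ is a nonnegative polynomial of order $L^{O(1)}$, and $\|\Psi\|_{L^2(R_u)}\le Cn\iota^2$.

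Fix any $x$ with $\Psi(x)\le1$, so that every residual has absolute value at most $\iota$. Let $n_v$ be the number of clusters contained in $v$. We claim that $f_v$ is positive and
$$\mathrm{dist}(f_v,m_v)\le C\iota\,n_v,\qquad|\pi_v\cdot f_v-1|\le C\iota .$$
This is clear at leaves. Suppose it holds for the children of $v$. Since $n\iota$ is small and $\pi_{v_i}\cdot m_{v_i}=1$, each $f_{v_i}$ is within a factor 2 of $m_{v_i}$. The vector $y=K_v(f_{v_1},f_{v_2})$ thus has entries between positive constants. The residual bound gives $f_v=y/(\pi_v\cdot y)+O(\iota)$, and (F2) completes the induction.

It follows that $|f_u(\sigma)-m_u(\sigma)|\le Cn\iota$ at $x$. Since $f\ge0$, the last residual also gives $|f-\sqrt{z_u}|\le Cn\iota$. Put
$$(\sqrt{z_u})^+=f+Cn\iota+\delta^{-3}\Psi,\qquad m_u(\sigma)^+=f_u(\sigma)+Cn\iota+\delta^{-3}\Psi .$$
These are upper bounds where $\Psi\le1$, by the estimates just proved. Where $\Psi>1$ they are at least $\delta^{-3}$, so they are upper bounds there too. Their $L^2(R_u)$ errors are at most $Cn\iota\le\xi^2/n$. Their orders are at most some $r=L^{O(1)}$ that does not depend on $P$ or $\mathcal D$. ∎
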